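# $L_{1/2}$ Regularization: Short Proofs of the Thresholding Representation and of the Convergence of Half Thresholding

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xu, Chang, Xu, and Zhang showed that the minimizers of $L_{1/2}$-regularized least squares are fixed points of an explicit half thresholding map, and that the associated iteration converges. We give short, self-contained proofs of both results. One factorization of a quartic selects the correct stationary point, certifies its global optimality, and gives the threshold. The representation then follows by changing a single coordinate. For convergence, a dimension count shows that the objective has at most $7^N$ critical points for every matrix with $N$ columns. This replaces the Kurdyka–Łojasiewicz inequality of the standard proof by linear algebra. Examples show that the qualifications we add to the original statements are necessary.**

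***Index Terms*—Critical points, half thresholding, $L_q$ regularization, proximity operator, sparsity.**

## I. Introduction

A common way to recover a sparse vector from an observation $y\in\mathbb R^M$ and a matrix $A\in\mathbb R^{M\times N}$ is to minimize

$$C(x)=\|y-Ax\|^2+\lambda\sum_{i=1}^N|x_i|^{1/2},\qquad \lambda>0. \tag{1}$$

Although $C$ is neither convex nor locally Lipschitz, Xu *et al.* [1] showed that its minimizers satisfy an explicit equation

$$x=H\big(x+\mu A^T(y-Ax)\big), \tag{2}$$

where $\mu>0$ is a step size and $H$ is the *half thresholding operator*. This representation is the main theorem of [1]. Its companion states that the fixed-point iteration for (2) converges.

The work behind (2) lies in a scalar minimization problem, whose reduction to a cubic was observed in [2]. In [1], the three roots of the cubic are compared, an implicit equation for the threshold is derived from a monotonicity estimate, and that equation is solved. The shortest later treatments known to us [3]–[5] cover all exponents in $(0,1)$. They analyze the branches of the stationarity equation and compare the objective on the larger branch with its value at zero. The closed form is then obtained by solving the cubic. A series derivation of it appears in [6].

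The work behind convergence lies in excluding a continuum of limit points. The proof in [1] asserts that there are finitely many fixed points, but its justification is incomplete (see Remark 3). The step size range was enlarged to $0<\mu<\|A\|^{-2}$ in [7]. The standard proof now uses the Kurdyka–Łojasiewicz (KL) inequality and a finite-length argument [8]–[10], and so rests on a substantial theorem of real analytic or semialgebraic geometry.

This paper simplifies both steps.

1. The scalar problem is settled by the identity (5). It displays the objective gap as a square times a factor whose sign is evident. No comparison of branches, implicit threshold equation, or prior existence of a minimizer is needed.
2. Finiteness of the critical set is proved by showing that $3^k$ monomials span a space closed under multiplication. Neither the KL inequality nor a condition on $A$ is needed.

To our knowledge, this use of (5) and the bound in Lemma 2 are new. The other ingredients are known and are credited where they occur. No proof below relies on a cited result.

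Section II proves the representation. Section III recalls the algorithm, Section IV proves its convergence, and Section V concludes.

## II. Thresholding Representation Theory

### A. Notion and Notation

Let $A_i$ be the $i$th column of $A$, $\|A\|$ the spectral norm, and $e_i$ the $i$th unit vector. For $\mu>0$, put

$$w(x)=A^T(y-Ax),\qquad B_\mu(x)=x+\mu w(x),$$

$$\kappa=\lambda\mu,\qquad a=\Big(\frac\kappa2\Big)^{1/3},\qquad \tau=\frac32a^2=\frac{\sqrt[3]{54}}4\,\kappa^{2/3}.$$

The scalar objective is

$$g_t(u)=(u-t)^2+\kappa|u|^{1/2}.$$

For $|t|>\frac34\kappa^{2/3}$, define as in [1]

$$f(t)=\frac{2t}3\Big(1+\cos\frac{2(\pi-\varphi)}3\Big),\qquad \varphi=\arccos\Big(\frac\kappa8\Big(\frac{|t|}3\Big)^{-3/2}\Big). \tag{3}$$

The *half thresholding function* is

$$h(t)=\begin{cases}f(t),&|t|>\tau,\\ 0,&|t|\le\tau,\end{cases} \tag{4}$$

and $H$ applies $h$ to each coordinate. Since $f$ is odd and $g_{-t}(-u)=g_t(u)$, scalar statements need only be proved for $t\ge0$.

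### B. Resolvent Operator

For $r>0$, let $T(r)=r^2+\kappa/(4r)$. The point $r^2$ is stationary for $g_t$ exactly when $t=T(r)$. In that case, for every $s\ge0$,

$$\boxed{\,g_t(s^2)-g_t(r^2)=(s-r)^2\Big[(s+r)^2-\frac{\kappa}{2r}\Big].\,} \tag{5}$$

Indeed, since $t-r^2=\kappa/(4r)$, the left side equals

$$(s^2-r^2)^2-\frac{\kappa}{2r}(s^2-r^2)+\kappa(s-r)=(s^2-r^2)^2-\frac\kappa{2r}(s-r)^2.$$

*Theorem 1:* If $|t|>\frac34\kappa^{2/3}$, then $f(t)$ is the only nonzero local minimizer of $g_t$. In particular, it solves the resolvent equation
$$u+\frac{\kappa\operatorname{sgn}u}{4|u|^{1/2}}=t.$$

*Proof:* Let $t>0$. Following Viète, set $\theta=(\pi-\varphi)/3$ and $r=2\sqrt{t/3}\,\cos\theta$. Then $r^2=f(t)$, and the triple-angle formula gives

$$r^3-tr=2(t/3)^{3/2}\cos3\theta=-\kappa/4.$$

Thus $T(r)=t$. Since $0<\theta<\pi/3$, we have $r>\sqrt{t/3}>\kappa^{1/3}/2$, that is, $8r^3>\kappa$. The bracket in (5) is therefore positive near $s=r$, so $r^2$ is a local minimizer.

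Since $g_t$ is strictly decreasing on $(-\infty,0]$, any nonzero local minimizer has the form $p^2$ with $p>0$. Then $T(p)=t$, and (5), with $p$ in place of $r$ and $s\to p$, forces $8p^3\ge\kappa$. On this range $T$ is strictly increasing, because $T'(p)=(8p^3-\kappa)/(4p^2)$. Hence $p=r$. ∎

The penalty is separable, so applying $f$ coordinatewise gives the resolvent formula of [1, Theorem 1].

### C. Alternative Feature Theorem

The same identity gives the threshold.

*Lemma 1:* If $|t|\ne\tau$, the unique global minimizer of $g_t$ is $h(t)$. If $|t|=\tau$, the global minimizers are $h(t)=0$ and $2t/3=\pm a^2$.

*Proof:* Let $t\ge0$, so that only $u=s^2\ge0$ need be considered. Note that $\kappa=2a^3$ and $T(a)=\tau$.

If $t>\tau$, then $r=\sqrt{f(t)}>a$, by the monotonicity of $T$ just noted. The bracket in (5) is at least $r^2-a^3/r>0$, so $r^2$ is the unique minimizer.

If $t=\tau$, then (5) with $r=a$ has right side $(s-a)^2\,s\,(s+2a)$. This is nonnegative and vanishes only at $s=0$ and $s=a$.

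If $t<\tau$ and $u>0$, the previous case gives
$$g_t(u)-g_t(0)=g_\tau(u)-g_\tau(0)+2(\tau-t)u>0.\qquad∎$$

To pass to $N$ variables, we use the surrogate identity of [11], as in [1]. For $t=B_\mu(x)$ and any $d\in\mathbb R^N$,

$$\mu\,[C(x+d)-C(x)]=\sum_i\big[g_{t_i}(x_i+d_i)-g_{t_i}(x_i)\big]-\big(\|d\|^2-\mu\|Ad\|^2\big). \tag{6}$$

The penalty terms on the two sides agree, and the remaining terms on each side add up to $\mu\|Ad\|^2-2\mu\langle w(x),d\rangle$.

*Theorem 2:* Let $x\in\mathbb R^N$ and $t=B_\mu(x)$.

1. If $x$ is a global minimizer of $C$ and $\mu\|A_i\|^2<1$, then $x_i=h(t_i)$.
2. If $x$ is a global minimizer and $\mu\|A_i\|^2=1$, then $x_i=h(t_i)$, except that $x_i=2t_i/3$ is also possible when $|t_i|=\tau$.
3. If $x$ is a local minimizer, then $x_i=h(t_i)$ for all $i$ once $\mu$ is sufficiently small.

In every case, $x_i\ne0$ or $|t_i|\le\tau$.

*Proof:* Take $d=(h(t_i)-x_i)e_i$ in (6). For a global minimizer,

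$$0\le\mu\,[C(x+d)-C(x)]=\big[g_{t_i}(h(t_i))-g_{t_i}(x_i)\big]-\big(1-\mu\|A_i\|^2\big)d_i^2. \tag{7}$$

The bracket on the right is nonpositive by Lemma 1. In case 1), this forces $d_i=0$. In case 2), it shows that $x_i$ minimizes $g_{t_i}$, and Lemma 1 applies.

For 3), note that $|h(t_i)-t_i|\le\tau$. This is clear if $|t_i|\le\tau$, and otherwise the difference is $\kappa/(4r)$ with $r>a$, which is less than $a^2/2$. Hence $|d_i|\le\tau+\mu|w_i(x)|\to0$ as $\mu\to0$. For small $\mu$, local minimality thus gives (7), and again $d_i=0$.

Finally, $|t_i|>\tau$ implies $x_i=f(t_i)\neq0$ in every case. ∎

### D. Thresholding Representation

Since $\|A_i\|\le\|A\|$, Theorem 2 yields the main theorem of [1]: *every global minimizer of (1) satisfies*

$$x=H(B_\mu(x))\qquad\text{for all }0<\mu<\|A\|^{-2}. \tag{8}$$

The equation also holds at $\mu=\|A\|^{-2}$, apart from the ties in 2), and for local minimizers when $\mu$ is small.

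*Remark 1:* The wording of [1] includes the endpoint $\mu=\|A\|^{-2}$ and local minimizers without these qualifications. Both qualifications are necessary. Take $M=N=1$, $A=1$, $\lambda=2$, and $\mu=1$. Then $C=g_y$, $B_\mu(x)=y$, and $\tau=3/2$.

- For $y=3/2$, the point $x=1$ is a global minimizer, but $h(y)=0$.
- For $y=2$, the point $x=0$ is a local minimizer, but $h(y)\ne0$.

Similarly, [1] specifies the range of the resolvent by minimizing $g_t$ over $u\ne0$. For $|t|<\tau$ that infimum is not attained, so the minimization must be read locally, as in Theorem 1.

*Remark 2:* Testing one coordinate at a time is familiar from coordinate descent for $L_q$ problems [12]. A set-valued version of 3) for general losses appears in [13, Theorem 3.1].

## III. Half Thresholding Algorithm

Equation (8) suggests the iteration

$$x^{n+1}=H(B_\mu(x^n)), \tag{9}$$

with arbitrary $x^0$ and fixed $\lambda$ and $\mu$. This is Scheme 1 of [1], the scheme to which its convergence theorem applies.

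By Lemma 1, each $x_i^{n+1}$ minimizes $g_{t_i}$ for $t=B_\mu(x^n)$. Taking $d=x^{n+1}-x^n$ in (6) therefore gives the usual descent inequality

$$\mu\,[C(x^n)-C(x^{n+1})]\ge\big(1-\mu\|A\|^2\big)\|x^{n+1}-x^n\|^2. \tag{10}$$

Call $x$ a *critical point* of $C$ if

$$w_i(x)=\frac{\lambda\operatorname{sgn}x_i}{4|x_i|^{1/2}}\qquad\text{whenever }x_i\ne0. \tag{11}$$

This condition does not involve $\mu$. If each $x_i$ minimizes $g_{t_i}$ for $t=B_\mu(x)$, then $x$ is critical, because (11) is the equation $g_{t_i}'(x_i)=0$.

## IV. Convergence Analysis

We first count the critical points.

*Lemma 2:* For any $A$, $y$, and $\lambda>0$, at most $3^k$ critical points share a given sign pattern with $k$ nonzero entries. Hence $C$ has at most $7^N$ critical points.

*Proof:* Delete the columns of $A$ outside the support, and change the signs of the others as needed. We must then count the set $S$ of points $x\in(0,\infty)^k$ with

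$$x_i=s_i^2,\qquad w_i(x)=\frac{\lambda}{4s_i},\qquad s_i>0\quad(i=1,\dots,k).$$

*Step 1: For every index set $I$, the map $w$ is an affine function of the $k$ quantities $w_i$ $(i\in I)$ and $x_i$ $(i\notin I)$.*

Suppose these quantities agree at $x,x'\in\mathbb R^k$. Then every term on the right of

$$\|A(x-x')\|^2=\sum_i(x_i-x_i')\big(w_i(x')-w_i(x)\big)$$

vanishes, so $Ax=Ax'$ and $w(x)=w(x')$. An affine map that is constant on the fibers of another affine map is an affine function of it. This proves the claim.

*Step 2: A dimension count.*

Let $V$ be the span of the $3^k$ monomials $s^\alpha=\prod_is_i^{\alpha_i}$, $\alpha\in\{0,1,2\}^k$, regarded as functions on $S$. Given $\alpha$, take $I=\{i:\alpha_i\ge1\}$. Then

$$w_i\,s^\alpha=\tfrac\lambda4\,s^{\alpha-e_i}\in V\quad(i\in I),\qquad x_i\,s^\alpha=s^{\alpha+2e_i}\in V\quad(i\notin I).$$

By Step 1, $w_js^\alpha\in V$ for every $j$. Thus $V$ is closed under multiplication by each $w_j$. Since $1\in V$, it contains every polynomial in $w_1,\dots,w_k$.

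The map $w$ is injective on $S$, and polynomials interpolate arbitrary values at finitely many distinct points. Any $m$ distinct points of $S$ therefore force $m\le\dim V\le3^k$.

Summing over sign patterns gives $\sum_k\binom Nk2^k3^k=7^N$. ∎

It follows that the set of step sizes

$$E=\big\{2|x_i|^{3/2}/\lambda:\ x\text{ is critical},\ x_i\ne0\big\}$$

is a finite subset of $(0,\infty)$ depending only on $A$, $y$, and $\lambda$.

*Theorem 3:* Let $0<\mu<\|A\|^{-2}$, and let $\{x^n\}$ be generated by (9). Then:

1. $C(x^n)$ is nonincreasing, and $\|x^{n+1}-x^n\|\to0$.
2. $x^n$ converges to a critical point $x^*$, and $C(x^n)\to C(x^*)$. Each $x_i^*$ minimizes $g_{t_i^*}$, where $t^*=B_\mu(x^*)$.
3. $x^*=H(B_\mu(x^*))$ whenever $\mu\notin E$, and in particular for all sufficiently small $\mu$.

*Proof:* 1) Monotonicity follows from (10). Summing (10) and using $C\ge0$ gives $\sum_n\|x^{n+1}-x^n\|^2<\infty$.

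2) The sequence is bounded, since $\lambda|x_i^n|^{1/2}\le C(x^0)$. If $x^{n_j}\to x^*$, then also $x^{n_j+1}\to x^*$ by 1). Each $x_i^{n_j+1}$ minimizes $g_t$ for $t=[B_\mu(x^{n_j})]_i$, and $g_t(u)$ is continuous in $(t,u)$. Hence $x_i^*$ minimizes $g_{t_i^*}$. Every limit point is thus critical, and by Lemma 2 there are finitely many.

Choose $\delta>0$ so that distinct limit points are more than $3\delta$ apart. Eventually every iterate lies within $\delta$ of a limit point, and every step is shorter than $\delta$. From then on, the iterates stay within $\delta$ of the same limit point. It is therefore the only one, and $x^n\to x^*$. Continuity of $C$ gives $C(x^n)\to C(x^*)$.

3) If $x_i^*\ne h(t_i^*)$, then Lemma 1 gives $|x_i^*|=a^2=(\lambda\mu/2)^{2/3}$. This means $\mu\in E$. ∎

Theorem 3 contains [1, Theorem 3], and its smallness condition on $\mu$ does not depend on $x^0$. The explicit condition of [1, Appendix B] follows as well. At a tie, (11) gives $|w_i(x^*)|=\lambda/(4a)$, that is, $\mu=\lambda^2/(32|w_i(x^*)|^3)$. Since $\|x^*\|\le C(x^0)^2/\lambda^2$, we have

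$$|w_i(x^*)|\le D:=\|A\|^2C(x^0)^2/\lambda^2+\|A^Ty\|.$$

So ties are excluded when $32\mu D^3<\lambda^2$, and condition (54) of [1] implies this inequality.

*Remark 3:* The final step in the proof of 2) is classical [14], and is also the strategy of [1]. There, finiteness is inferred from the fact that $x_i$ is determined by $[B_\mu(x)]_i$. That inference does not suffice, because $B_\mu(x)$ depends on $x$. Lemma 2 supplies the missing step.

The closest earlier result known to us is the finiteness of the set of *local minimizers* [15], whereas a limit point of (9) may be a saddle point. Bounding the number of solutions by a spanning set of monomials is a standard device [16, Ch. 5]. Step 1 is related to principal pivoting for positive semidefinite complementarity problems [17].

*Remark 4:* The exceptional set in 3) cannot be dropped. Take $M=N=1$, $A=1$, $y=2$, $\lambda=4$, and $\mu=1/2$. Then $a=1$, $\tau=3/2$, and $B_\mu(x)=1+x/2$. If $x^0>1$, every iterate exceeds $1$. The limit is a solution $x^*\ge1$ of $x+x^{-1/2}=2$, so $x^*=1$. Yet $h(B_\mu(1))=h(3/2)=0$. For general $\mu<\|A\|^{-2}$, stationarity must therefore be understood as in 2).

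## V. Conclusion

The resolvent formula, the threshold $\frac{\sqrt[3]{54}}4(\lambda\mu)^{2/3}$, and the global optimality of half thresholding all follow from the factorization (5). The standard surrogate identity then gives the thresholding representation. Convergence of the iteration needs only one further fact, the finiteness of the critical set, which follows from a dimension count. The whole theory thus rests on one-variable calculus, compactness, and linear algebra.
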